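# A Bound of 1.485 for the 2-Edge Connected Multi-Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a minimum cost 2-edge connected spanning subgraph when costs are non-negative and edges may be used more than once. Carr and Ravi conjectured that its linear programming relaxation has integrality gap at most 4/3, and proved this bound for half-integral solutions. For general solutions, the best published bound we know of is about $3/2-10^{-34}$. We prove a bound of $1.485$ for all solutions, attained in expectation by a randomized polynomial-time algorithm. We obtain the same bound for 3-edge connectivity, again with repeated edges allowed.

The proof has two parts. First, in every 3-edge connected graph with two edge-disjoint spanning trees, the all-$\frac23$ vector is a convex combination of 2-edge connected spanning subgraphs. Second, two independent maximum entropy spanning trees share few fundamental cuts, so their union can be made 3-edge connected cheaply.

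## 1 Introduction

The simplest task in survivable network design is to connect a set of sites so that no single edge failure separates them. Any traveling salesman tour does this, and the best general guarantees for the task have been inherited from algorithms for tours. We give an algorithm that builds no tour and makes no parity correction.

### 1.1 Formulation

Let $K_n=(V,E)$, $n\ge3$, have edge costs $c\ge0$. For $S\subseteq V$, write $\delta(S)$ for the edges with exactly one end in $S$, and $E(S)$ for those with both ends in $S$. For a vector $x$ and an edge set $F$, put $x(F)=\sum_{e\in F}x_e$. All graphs may have parallel edges, and a *$k$-cut* is a cut with exactly $k$ edges.

We seek a cheapest $k$-edge connected multigraph on $V$, paying for each copy of an edge. The standard relaxation is

$$\begin{array}{lll}\text{minimize}&c\cdot x\\ \text{subject to}&x(\delta(S))\ge k&\text{for all }\emptyset\ne S\subsetneq V,\\ &x\ge0.\end{array}\tag{1}$$

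Its value is $k/2$ times its value for $k=2$. A feasible solution for $k=2$ with $x(\delta(v))=2$ at every vertex is a *subtour point*. Replacing costs by shortest path distances changes neither the integer nor the fractional optimum. After this replacement, some subtour point is optimal for $k=2$ [10]. It therefore suffices to round subtour points.

### 1.2 Our result and its significance

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given a subtour point $x$ and costs $c\ge0$, returns a 2-edge connected spanning multigraph of expected cost at most $1.485\,c\cdot x$. It also returns a 3-edge connected spanning multigraph of expected cost at most $1.485\cdot\frac32\,c\cdot x$. Hence the integrality gap of (1) is at most $1.485$ for $k=2$ and for $k=3$.*

Nothing is assumed about the denominators, support or tight cuts of $x$. The theorem is progress on the following conjecture, which remains open.

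**Conjecture 1 (Carr and Ravi [7]).** For $k=2$, the integrality gap of (1) is at most $4/3$.

Under the triangle inequality, a 2-edge connected multigraph can be shortcut to a 2-vertex connected graph at no extra cost [8]. So the factor $1.485$ also holds for the metric 2-vertex connected subgraph problem.

### 1.3 Related work

The analyses of Christofides' heuristic by Wolsey [21] and by Shmoys and Williamson [20] give a gap of at most $3/2$ for $k=2$. Karlin, Klein and Oveis Gharan [14] lowered this by $10^{-36}$, and Gurvits, Klein and Leake [11] raised the saving to about $10^{-34}$. These are all bounds for tours. The gap is at least $6/5$ [1].

Better bounds are known in special cases. Carr and Ravi [7] proved $4/3$ for half-integral points, and Boyd et al. [4] made this algorithmic. Subclasses of these points are treated in [5, 12], and unweighted graphs in [19].

For $k=3$, a tour together with a spanning tree gives $5/3$ [10]. Iterative methods give $1+O(1/k)$ [13], and more precisely $1+2/k$ for even $k$ and $1+3/k$ for odd $k$ [17]. Karlin, Klein, Oveis Gharan and Zhang [15] earlier obtained $1+5.06/\sqrt k$ by sampling independent maximum entropy trees and repairing their deficient fundamental cuts. We use their sampling and repair scheme with two trees, and analyze it differently.

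## 2 Motivation

### 2.1 A Strategy for General Subtour Points

If $x$ is half-integral, then $2x$ is a 4-regular 4-edge connected graph. Carr and Ravi delete one edge from it and then keep each remaining edge with probability $2/3$. For general $x$ we need a substitute for the graph $2x$, so we first ask which graphs admit the second step.

Call a graph *robust* if it is 3-edge connected and contains two edge-disjoint spanning trees. A single vertex is robust.

**Theorem 2.** *Every robust graph has a random 2-edge connected spanning subgraph that contains each edge with probability exactly $2/3$. Such a subgraph can be sampled in polynomial time.*

A 4-edge connected graph minus an edge is robust, so this includes the theorem of [7]. Neither hypothesis can be omitted: both edges of a 2-cut must always be used, and in a cubic graph the subgraphs would have to be Hamilton cycles.

**Theorem 3.** *Given a subtour point $x$ and costs $c\ge0$, one can sample in polynomial time a robust spanning multigraph of expected cost at most $2.2275\,c\cdot x$.*

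Since $\frac23\cdot2.2275=1.485$, these two theorems imply Theorem 1.

### 2.2 The Common Cuts of Two Trees

The union of two spanning trees fails to be robust only at their *common cuts*, those that each tree crosses exactly once. One extra edge repairs each such cut. If each tree costs $c\cdot x$ and the repairs cost $q\,c\cdot x$, then Theorem 2 gives the ratio $\frac23(2+q)$. This beats $3/2$ only if $q<1/4$.

A maximum entropy tree crosses a given cut of $x$ exactly once with probability at most $\exp(-1)$ [15]. Fixing the first tree therefore gives $q\le0.368$, which is not enough.

We use the randomness of both trees. For an edge $uv$, consider the largest set that contains $u$, avoids $v$, and is connected in both trees. A determinant formula shows that a given set is much more likely to be this largest set than to define a common cut. Only one set can be the largest, so we can sum over all cuts at once. No structure theory of near-minimum cuts is needed.

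## 3 The Proof of Theorem 2

A *thinning* of a graph is a random connected spanning subgraph that contains each edge with probability $2/3$. Loops can be sampled separately, and we ignore them.

A graph is *sparse* if each nonempty vertex set $X$ spans at most $2|X|-2$ edges. The set $X$ is *tight* if equality holds. A graph is sparse exactly when it is the union of two forests [18]. So in a sparse graph, a tight set induces two edge-disjoint spanning trees. By supermodularity of $|E(X)|$, the union of two intersecting tight sets is tight.

Suppose some robust graph has no 2-edge connected thinning, and let $n$ be the least number of vertices of such a graph. We prove three lemmas and then derive a contradiction. A *link* is a pair of vertices, regarded as an additional edge.

**Lemma 1.** *Let $K$ have fewer than $n$ vertices and two edge-disjoint spanning trees. Let $L$ be a random family of links that crosses each 2-cut of $K$ with probability at least $2/3$. Then $K$ has a thinning $H$, jointly distributed with $L$, such that $H+L$ is always 2-edge connected.*

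*Proof.* We use induction on $|V(K)|$. If $K$ has no 2-cut, it is robust and we are done.

Otherwise let $\{e,f\}$ be a 2-cut with shores $A$ and $B$. Each of the two trees crosses it once, so $K[A]$ and $K[B]$ both have two edge-disjoint spanning trees. Using extra randomness if necessary, fix an event $\Omega$ of probability exactly $2/3$ on which $L$ crosses this cut. Outside $\Omega$, put $J=\{e,f\}$. On $\Omega$, let $J$ be $\{e\}$ or $\{f\}$ according to a fresh fair coin. Each of $e,f$ then lies in $J$ with probability $2/3$.

Call the members of $J$, and the links of $L$ between $A$ and $B$, *connectors*. Let $L_A$ consist of the links of $L$ inside $A$ and, for every two connectors, a link joining their ends in $A$. We check that $L_A$ crosses each 2-cut $(A_1,A_2)$ of $K[A]$ with probability at least $2/3$.

- Suppose $e$ and $f$ end in the same part, say $A_2$. Then $\delta_K(A_1)$ is a 2-cut of $K$. A link of $L$ crossing it either lies inside $A$ or is a connector ending in $A_1$. In the second case, pair it with a member of $J$. Either way $L_A$ crosses.
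- Suppose $e$ and $f$ end in different parts. Outside $\Omega$, they give a crossing link. On $\Omega$, fix a connector from $L$ before tossing the coin. With probability $1/2$, the edge in $J$ ends in the part opposite to that connector. The total probability is $\frac13+\frac23\cdot\frac12=\frac23$.

By induction, $K[A]$ has a thinning $H_A$ with $H_A+L_A$ 2-edge connected. Define $H_B$ in the same way. Then $H=H_A+H_B+J$ is a thinning of $K$.

In $H+L$, the cut $\delta(A)$ has at least two edges. Every other cut splits a shore, say $A$, and so contains an edge of $H_A$. If it contains only one, then a link of $L_A$ crosses it. That link either belongs to $L$ or stands for a path made of two connectors and a path in $H_B$. Both possibilities supply a second edge. ∎

**Lemma 2.** *Let $G$ be 3-edge connected with at most $n$ vertices. Let $\delta(X)$ be a 3-cut such that $G[X]$ has two edge-disjoint spanning trees. If $G/X$ has a 2-edge connected thinning, then so does $G$.*

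*Proof.* Let $H'$ be the given thinning. The contracted vertex has degree at least 2 in $H'$ and expected degree 2, so its degree is always 2. Its two edges lie on a cycle of $H'$. This cycle joins their ends in $X$ through the outside of $X$, and we regard it as a link.

Since $G$ is 3-edge connected, every 2-cut of $G[X]$ has one edge of $\delta(X)$ ending on one side and two on the other. The link crosses whenever that single edge is used, which has probability $2/3$. Apply Lemma 1 to $G[X]$ and add the resulting thinning to $H'$. Cuts that split $X$ have two edges by Lemma 1, and the other cuts are cuts of $H'$. ∎

Now take a cycle $v_1\dots v_\ell$, $\ell\ge3$, with a pendant edge at each $v_i$, called *spoke* $i$. A *path system* is a collection of disjoint paths that cover the vertices of the cycle, each beginning and ending with a spoke. It *crosses* a bipartition of the spokes if some path has its end spokes in different parts. Bipartitions have two nonempty parts. A family of them is *cross-free* if no two members have all four intersections nonempty.

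**Lemma 3.** *For every cross-free family of bipartitions of the spokes, some random path system uses each edge with probability $2/3$ and crosses each member with probability at least $2/3$.*

*Proof.* For $\ell=3$, choose uniformly among the three path systems. For $\ell\ge4$, the family cannot have both $\{1,2\}$ and $\{2,3\}$ as parts. Relabel so that $\{1,2\}$ is not a part.

For $\ell=4$, choose uniformly among the following systems, with spokes attached at the ends of each path:

- the two paths $v_1v_2$ and $v_3v_4$;
- the path $v_1v_4v_3v_2$;
- the path $v_3v_2v_1v_4$.

Each edge occurs twice. Every member of the family separates 1 from 2 or 3 from 4, so two of the systems cross it.

For $\ell\ge5$, delete $v_1,v_2$ and their spokes, and add the edge $g=v_\ell v_3$. Apply induction to the bipartitions induced on the remaining spokes. If $g$ is unused, add the path $v_1v_2$ with spokes 1 and 2. If $g$ is used, toss a fair coin. On heads, replace $g$ by $v_\ell v_1v_2v_3$. On tails, replace it by $v_\ell v_1$, $v_2v_3$ and spokes 1 and 2, which breaks its path in two. Every edge now has probability $2/3$.

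Consider a member that does not separate 1 from 2. It induces a bipartition of the remaining spokes. If a crossing path is broken, one of its two pieces still crosses, so the bound is inherited.

A member that separates 1 from 2 is crossed whenever $g$ is unused. If $g$ lies on a crossing path, the member is crossed on heads. If $g$ lies on any other path, it is crossed on tails. This gives probability at least $\frac13+\frac13$. ∎

*Proof of Theorem 2.* Let $G$ be a counterexample with $n\ge2$ vertices. Note that contraction preserves robustness.

**Case 1: $G$ has at least $2n-1$ edges.**

Take a minimal nonempty subgraph $K$ with $|E(K)|\ge2|V(K)|-1$. Then equality holds and all proper subgraphs of $K$ are sparse. Counting the edges within the shores shows that every cut of $K$ has at least three edges. The average degree is below 4, so some vertex $v$ has degree 3 in $K$. The graph $K-v$ is sparse and its vertex set is tight.

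Contracting $K-v$ leaves three parallel edges, which have a 2-edge connected thinning. By Lemma 2, so does $K$. Its union with a 2-edge connected thinning of $G/K$ is one for $G$, a contradiction.

From now on $G$ has exactly $2n-2$ edges and is therefore sparse.

**Case 2: $G$ has a 3-cut with at least two vertices in each shore.**

The shores span $2n-5$ edges together, so one of them is tight. Lemma 2 gives a contradiction.

From now on every 3-cut has a single vertex as a shore.

**Case 3: Some vertex $v$ of degree 3 has edges $va,vb,vw$, where $a$ and $b$ have degree at least 4, and no tight set avoiding $v$ contains $w$ together with $a$ or $b$.**

We allow $a=b$. Singletons are tight, so $w\ne a,b$. Here we use the averaging step of Carr and Ravi [7].

The graph $G_1=G-v+bw$ is sparse and has $2(n-1)-2$ edges. It arises from $G-va$ by suppressing $v$. The only 3-cut of $G$ containing $va$ is $\delta(v)$, so $G_1$ is 3-edge connected. Thus $G_1$ is robust.

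Take a 2-edge connected thinning of $G_1$. If it uses the new edge $bw$, subdivide that edge by $v$. Otherwise add $va$ and $vb$. The result is 2-edge connected, and it uses $va,vb,vw$ with probabilities $\frac13,1,\frac23$. Exchanging the roles of $va$ and $vb$ gives $1,\frac13,\frac23$. An equal mixture of the two is a thinning of $G$, a contradiction.

**Case 4: None of the previous cases applies.**

We first show that no vertex of degree 3 has two edges into a tight set avoiding it. Otherwise choose such a vertex $v$ and set $X$ with $|X|$ minimum. Let the edges be $va,vb,vw$, with $a,b\in X$.

Suppose a tight set avoiding $v$ contained $w$ and one of $a,b$. Its union with $X$ would be tight and would receive three edges from $v$, contrary to sparsity. As Case 3 does not apply, one of $a,b$ has degree 3, say $a$. If $X=\{a\}$, then $\delta(\{a,v\})$ is a 2-cut. If $|X|\ge2$, then $a$ has exactly two edges inside $X$, so $X-a$ is tight, contrary to the choice of $X$. This proves the claim.

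Consequently every vertex of degree 3 has three distinct neighbors. Since Case 3 does not apply, at least two of them have degree 3. Vertices of degree 3 exist, so they contain a chordless cycle $C$ of some length $\ell\ge3$. (Berg and Jordán [3] use the subgraph on the degree-3 vertices similarly for rigidity circuits.)

The set $U=V(G)\setminus V(C)$ spans $2n-2-2\ell$ edges, so it is tight. Regard the edges between $C$ and $U$ as spokes. By 3-edge connectivity, each 2-cut of $G[U]$ has spokes on both sides. Its shores induce 2-edge connected graphs, so no other 2-cut splits both of them. The resulting bipartitions of the spokes are therefore cross-free.

Take the path system of Lemma 3, regard its paths as links on $U$, and apply Lemma 1 to $G[U]$. Together with the paths, this gives a 2-edge connected thinning of $G$, the final contradiction.

It remains to read the proof as an algorithm. Sparsity, and hence each condition on tight sets, can be tested by matroid union, and small cuts can be enumerated. In Case 3 we toss the coin first and make one recursive call, as in [4]. The other steps recurse on edge-disjoint graphs, so the number of calls is linear in the number of edges. Finally, each crossing estimate in Lemmas 1–3 exhibits or inherits an explicit event of probability exactly $2/3$. We pass its indicator along with the links and use it as $\Omega$. ∎

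## 4 The Proof of Theorem 3

### 4.1 Random Spanning Trees

Consider a connected graph with positive edge weights $\lambda$. A *$\lambda$-uniform* spanning tree $T$ is drawn with probability proportional to $\prod_{e\in T}\lambda_e$.

Orient the edges arbitrarily. Let $M$ be the signed edge-vertex incidence matrix with one column deleted, where loops give zero rows. With $\Lambda=\operatorname{diag}(\lambda)$, put

$$Q=\Lambda^{1/2}M(M^{\top}\Lambda M)^{-1}M^{\top}\Lambda^{1/2}.$$

This is the orthogonal projection onto the space of vectors $\big(\sqrt{\lambda_{uv}}\,(h(v)-h(u))\big)_{uv}$, where $h$ ranges over real functions on the vertices.

For a tree $T$, let $P_T(g,f)$ be $1$ or $-1$ if the path in $T$ from the tail of $g$ to its head uses $f$ forwards or backwards, and $0$ otherwise. Brackets $[F]$ denote the principal submatrix on an edge set $F$.

The next lemma rests on known facts, namely the transfer current theorem [6] and the mean projection theorem (see [16]). We include a short proof.

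**Lemma 4.** *Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q[F]$, which lie in $[0,1]$. Let $T,T_1,T_2$ be independent $\lambda$-uniform trees. Then:*

(i) $\mathbb E\,t^{|T\cap F|}=\prod_i(1-q_i+q_it)$. *In particular, $\Pr(g\in T)=Q(g,g)$.*

(ii) $\mathbb E\det(I-P_{T_1}[F]\,P_{T_2}[F])=\prod_i(1-q_i^2)$.

(iii) $q_1\ge\lambda(F\cap\delta(Z))/\lambda(\delta(Z))$ *for every nonempty proper vertex set $Z$.*

*Proof.* A maximal square submatrix $M_T$ of $M$ has determinant $\pm1$ if its row set $T$ is a spanning tree, and $0$ otherwise. For a tree, the columns of $P_T$ indexed by $T$ form $MM_T^{-1}$, and its other columns vanish. For any square matrix $N$ indexed by the edges, the Cauchy–Binet formula gives

$$\det\big(M^\top\Lambda(I+N)M\big)=\sum_T\Big(\prod_{e\in T}\lambda_e\Big)\det(I+NP_T).$$

Divide by $\det(M^\top\Lambda M)$, and put $Y=\Lambda^{-1/2}Q\Lambda^{1/2}$. We get

$$\mathbb E\det(I+NP_T)=\det(I+NY).\tag{2}$$

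The matrix $Y[F]$ is similar to $Q[F]$. For (i), let $N$ be diagonal, with entries $t-1$ on $F$ and $0$ elsewhere. For (ii), apply (2) to each tree in turn, with $N$ supported on $F\times F$. The result is $\det(I-Y[F]^2)$. For (iii), let $w$ be the unit vector in the range of $Q$ obtained from $h=\mathbf 1_Z$. Then $Q\succeq ww^\top$, so $q_1\ge\sum_{g\in F}w_g^2$. ∎

Conditioned on $T[S]$ being connected, the rest of $T$ is a $\lambda$-uniform tree of the graph with $S$ contracted. Likewise, conditioning on $e\in T$ contracts $e$. We keep contracted edges as loops. Contraction restricts the functions $h$, so it decreases $Q$ in the positive semidefinite order. Contracting a single edge subtracts a matrix of rank one.

### 4.2 The Cost of the Common Cuts

Let $G$ be a connected graph with weights $\lambda$ and a nonempty set $R$ of *roots*. Let $T$ be $\lambda$-uniform, and put

$$z_e=\Pr(e\in T),\qquad p(S)=\Pr(|T\cap\delta(S)|=1).$$

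Throughout this subsection we assume that, for some $\eta\ge0$,

$$\sum_{v\in S}z(\delta(v))\ge2|S|-\eta\qquad\text{for all }S\subseteq V(G)\setminus R.\tag{3}$$

Let $\mathcal S$ be the family of sets $S\subseteq V(G)\setminus R$ with $p(S)>0$. Such a set defines a common cut of two independent trees with probability $p(S)^2$.

Fix $S\in\mathcal S$, and let $d=|\delta(S)|$. Define

$$s=\Pr(T[S]\text{ connected}),\qquad z'_g=\Pr(g\in T\mid T[S]\text{ connected}),\qquad\beta=z(\delta(S))-z'(\delta(S)).$$

In $G/S$, the matrix $Q[\delta(S)]$ has largest eigenvalue 1, by Lemma 4(iii). Call its other eigenvalues $\kappa_1\ge\dots\ge\kappa_{d-1}$. Lemma 4(i) gives

$$p(S)=s\prod_i(1-\kappa_i),\qquad z'(\delta(S))=1+\sum_i\kappa_i.\tag{4}$$

For $e\in\delta(S)$, let $\alpha_1\ge\dots\ge\alpha_{d-1}$ be the eigenvalues of $Q[\delta(S)-e]$ in $G/S/e$. Let $s_e=\Pr(T[S]\text{ connected}\mid e\in T)$. Define

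$$\begin{aligned}m_e(S)&=s_e\prod_i(1-\alpha_i),\\ W_e(S)&=s_e^2\prod_i(1-\alpha_i^2),\\ D_e(S)&=(1+\beta)\,s_e^2\prod_i(1-\alpha_i)(1-\kappa_i).\end{aligned}$$

By Lemma 4(i), $m_e(S)=\Pr(T\cap\delta(S)=\{e\}\mid e\in T)$. The number $D_e(S)$ is the amount that $S$ will charge to $e$.

**Lemma 5.** *We have $\beta\ge0$, $\sum_i\kappa_i\ge1+\beta-\eta$, and $\alpha_i\ge\kappa_i$ for all $i$. Moreover,*

$$p(S)^2\le\sum_{e\in\delta(S)}z_eD_e(S).$$

*Proof.* Contraction decreases $Q$, so $z'_g\le z_g$ for $g\notin E(S)$. All spanning trees have the same size, so these decreases add up to $\sigma=|S|-1-z(E(S))$. Hence $0\le\beta\le\sigma$. By (3), $z(\delta(S))\ge2+2\sigma-\eta$. Now (4) gives

$$\sum_i\kappa_i\ge1+2\sigma-\beta-\eta\ge1+\beta-\eta.$$

Contracting $e$ subtracts from $Q[\delta(S)]$ a positive semidefinite matrix of rank one, and makes row and column $e$ zero. Eigenvalue interlacing gives $\alpha_i\ge\kappa_i$.

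Put $\pi_e=\lambda_e/\lambda(\delta(S))$. Given that $T$ crosses $\delta(S)$ once, the crossing edge has distribution $\pi$. So $z_em_e(S)=\pi_ep(S)$. Also $s_e=sz'_e/z_e$. With (4), these identities yield

$$z_eD_e(S)=(1+\beta)\,p(S)^2\,\pi_e\frac{z'_e}{z_e}.$$

Lemma 4(iii), applied in $G/S$ with $F=\{e\}$, gives $z'_e\ge\pi_e$. Therefore

$$\sum_e\pi_e\frac{z_e}{z'_e}=1+\sum_e\frac{\pi_e}{z'_e}(z_e-z'_e)\le1+\beta.$$

By the Cauchy–Schwarz inequality, $\sum_e\pi_ez'_e/z_e\ge1/(1+\beta)$, and the lemma follows. ∎

Now fix an edge $e=uv$. The sets of $\mathcal S$ with $e$ in their cut form two families. Let $\mathcal A$ consist of those that contain $u$, and $\mathcal B$ of those that contain $v$. The following lemma is the central step.

**Lemma 6.** *We have*

$$\sum_{A\in\mathcal A}W_e(A)+\sum_{B\in\mathcal B}m_e(B)^2\le1,$$

*and the same holds with $\mathcal A$ and $\mathcal B$ exchanged.*

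*Proof.* Let $T_1,T_2$ be independent $\lambda$-uniform trees, each conditioned to contain $e$. Call a set *solid* if it contains $u$, avoids $v$, and induces a connected subgraph of each tree. The set $\{u\}$ is solid, and unions of solid sets are solid. So there is a unique largest solid set $X$.

Let $B\in\mathcal B$. With probability $m_e(B)^2$, both trees meet $\delta(B)$ only in $e$, and then $X=V(G)\setminus B$. This set contains the roots, so it is not in $\mathcal A$. It now suffices to prove

$$\Pr(X=A)\ge W_e(A)\qquad\text{for all }A\in\mathcal A.\tag{5}$$

Condition on $A$ being solid, which has probability $s_e^2$. The trees become independent $\lambda$-uniform trees of $G/A/e$, where $A$ and $v$ form a single vertex $o$. Orient the edges of $F=\delta(A)-e$ away from $o$.

For $g\in F$, the path in $T_i$ from $o$ to the head of $g$ can use an edge of $F$ only as its first edge. If it does, call that edge $\varphi_i(g)$. Thus $P_{T_i}[F]$ is the 0–1 matrix of a partial map $\varphi_i$ from $F$ to itself.

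If $\varphi_2\circ\varphi_1$ has no cycle, then $P_{T_1}[F]P_{T_2}[F]$ is nilpotent. If it has a cycle, this product has eigenvalue 1. The determinant in Lemma 4(ii) is therefore the indicator that there is no cycle, and

$$\Pr(\varphi_2\circ\varphi_1\text{ has no cycle}\mid A\text{ solid})=\prod_i(1-\alpha_i^2).$$

Suppose $X\ne A$. The edges between $A$ and $X\setminus A$ form a nonempty subset $F'$ of $F$. Each $T_i[X]$ is connected and avoids $v$, so $\varphi_i$ is defined on all of $F'$ and maps it into itself. Hence there is a cycle. The absence of a cycle thus implies $X=A$, which proves (5). ∎

Assume from now on that $\eta<1$. Then $d\ge2$ by Lemma 5, so $\alpha_1$ is defined for each set in $\mathcal A\cup\mathcal B$.

**Lemma 7.** *For all $A\in\mathcal A$ and $B\in\mathcal B$, we have $\alpha_1(A)+\alpha_1(B)\ge1$.*

*Proof.* The set $Z=V(G)\setminus(A\cup B)$ contains the roots, so it is nonempty. Its cut is unchanged in $G/A/e$ and in $G/B/e$. By Lemma 4(iii), $\alpha_1(A)$ is at least the fraction of $\lambda(\delta(Z))$ on edges ending in $A$. The same holds for $B$. Every edge of $\delta(Z)$ ends in $A$ or in $B$. ∎

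**Lemma 8.** *Let $(\gamma,\theta,\theta')$ be one of the triples*

$$(0,\ 0.121,\ 0.106),\qquad(0.57,\ 0.106,\ 0.121),\qquad(0.43,\ 0.1135,\ 0.1135).$$

*If $S\in\mathcal A\cup\mathcal B$ has $\alpha_1\ge\gamma$, then*

$$D_e(S)\le\exp(2\eta)\,\big(\theta\,W_e(S)+\theta'\,m_e(S)^2\big).$$

*Proof.* We first check that

$$\theta(1+\gamma)\exp(2t)+\theta'(1-\gamma)\ge t\qquad\text{for }1-\gamma\le t\le1.\tag{6}$$

For the first triple, only $t=1$ occurs, and $0.121\cdot7.389+0.106>1$. For the other two, the minimum over all real $t$ of the left side minus the right side is

$$\tfrac12+\tfrac12\ln\big(2\theta(1+\gamma)\big)+\theta'(1-\gamma).$$

This exceeds $0.5-0.551+0.052>0$ for the second triple, and $0.5-0.563+0.064>0$ for the third.

By (4), every $\kappa_i$ is less than 1. It suffices to prove

$$\Phi:=\theta\prod_i\frac{1+\alpha_i}{1-\kappa_i}+\theta'\prod_i\frac{1-\alpha_i}{1-\kappa_i}\ \ge\ (1+\beta)\exp(-2\eta).\tag{7}$$

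By Lemma 5, $\alpha$ lies in the box given by $\max(\gamma,\kappa_1)\le\alpha_1\le1$ and $\kappa_i\le\alpha_i\le1$ for $i\ge2$. Since $\Phi$ is affine in each $\alpha_i$, we need only check the corners of this box. For any index $j$, the inequality $(1+\kappa)/(1-\kappa)\ge\exp(2\kappa)$ and Lemma 5 give

$$\prod_{i\ne j}\frac{1+\alpha_i}{1-\kappa_i}\ge\exp\big(2(1-\kappa_j+\beta-\eta)\big).\tag{8}$$

Suppose some $\alpha_j=1$, and put $t=1-\kappa_j$. By (8),

$$\Phi\ge\frac{2\theta\exp(2t)}t\exp(2\beta-2\eta).$$

The fraction is at least $4\theta\exp(1)>1$, so (7) holds.

At the remaining corner, $\alpha_1=\max(\gamma,\kappa_1)$ and $\alpha_i=\kappa_i$ for $i\ge2$. Put $t=1-\kappa_1$ and

$$a=\frac{\theta(1+\alpha_1)\exp(2t)}t,\qquad b=\frac{\theta'(1-\alpha_1)}t\le\theta'.$$

We claim $a+b\ge1$. For $t\ge1-\gamma$ this is (6). For $t\le1-\gamma$, we have $a+b=\theta(2-t)\exp(2t)/t+\theta'$. The first term is non-increasing on $(0,1]$, since its logarithmic derivative is $2-2/(t(2-t))\le0$. So the claim follows from the case $t=1-\gamma$.

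In particular $a\ge1/2$. By (8),

$$\exp(2\eta)\,\Phi\ge a\exp(2\beta)+b\ge1+2a\beta\ge1+\beta.$$

This proves (7). ∎

We can now bound the cost of repairing all common cuts.

**Theorem 4.** *If (3) holds with $0\le\eta<1$, then for all costs $c\ge0$,*

$$\sum_{S\in\mathcal S}p(S)^2\min_{e\in\delta(S)}c_e\ \le\ 0.227\exp(2\eta)\;c\cdot z.$$

*Proof.* By Lemma 5, the left side is at most $\sum_ec_ez_e\sum_{S:\,e\in\delta(S)}D_e(S)$. Fix $e$, with its families $\mathcal A$ and $\mathcal B$.

If every set in $\mathcal A\cup\mathcal B$ has $\alpha_1\ge0.43$, apply Lemma 8 with the third triple to all of them. Otherwise, by symmetry, some $A\in\mathcal A$ has $\alpha_1<0.43$. By Lemma 7, every $B\in\mathcal B$ then has $\alpha_1>0.57$. In this case apply the first triple to $\mathcal A$ and the second to $\mathcal B$.

In both cases we obtain $\theta,\theta'$ with $\theta+\theta'=0.227$ such that

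$$\begin{aligned}\exp(-2\eta)\sum_{S\in\mathcal A\cup\mathcal B}D_e(S)\le{}&\theta\Big(\sum_{\mathcal A}W_e(A)+\sum_{\mathcal B}m_e(B)^2\Big)\\&+\theta'\Big(\sum_{\mathcal B}W_e(B)+\sum_{\mathcal A}m_e(A)^2\Big).\end{aligned}$$

By Lemma 6, the right side is at most $0.227$. ∎

### 4.3 The Algorithm

We use the following theorem of Asadpour et al. [2]. Given a rational point $y$ of the spanning tree polytope and $\varepsilon>0$, one can find positive weights $\lambda$ on the support of $y$ such that the $\lambda$-uniform tree has marginals $z\le(1+\varepsilon)y$. Finding the weights and sampling the tree take time polynomial in the input size and $1/\varepsilon$.

*Proof of Theorem 3.* Let $x$ be a subtour point on $n$ vertices. Split one vertex into two roots $r,r'$, each of which receives half the value of every incident edge. The resulting vector $y$ lies in the spanning tree polytope on $n+1$ vertices [15, Fact 2.3], and $c\cdot y=c\cdot x$. Let $G$ be its support graph.

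Put $\eta=10^{-4}$ and $\varepsilon=\eta/(2n)$, and compute $\lambda$ as above. Both $y$ and $z$ have total degree $2n$, and every non-root vertex has $y$-degree 2. So for a set $S$ avoiding the roots,

$$\sum_{v\in S}z(\delta(v))\ge2n-(1+\varepsilon)(2n-2|S|)\ge2|S|-\eta.$$

Thus (3) holds.

Sample two independent $\lambda$-uniform trees and take their union, with multiplicities. For every root-free set $S$ whose cut each tree crosses exactly once, add a cheapest edge of $\delta(S)$. These sets can be found among the fundamental cuts of the first tree. Finally, identify $r$ with $r'$.

The images of the two trees are connected, spanning and edge-disjoint. Every cut has a shore that avoids the identified vertex, so it contains at least three edges. The resulting multigraph is therefore robust. By Theorem 4, its expected cost is at most

$$\big(2+0.227\exp(2\eta)\big)(1+\varepsilon)\,c\cdot x\le2.2275\,c\cdot x.$$

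This proves Theorem 3, and with it Theorem 1. ∎

## 5 Concluding Remarks

Apart from a negligible sampling error, the whole difference between $1.485$ and $4/3$ is the cost of repairing common cuts. By Theorem 2, Conjecture 1 would follow from the statement below.

**Conjecture 2.** For every subtour point $x$, the vector $2x$ dominates a convex combination of robust spanning multigraphs.

This holds for half-integral $x$, where $2x$ is itself robust. It is related to the conjecture, discussed by Fu, Klein and Koh [9], that fractional $k$-edge connectivity can be rounded to $(k-1)$-edge connectivity at no cost. Compared with the case $k=4$ of that conjecture, ours allows repeated edges but also asks for two disjoint spanning trees.

Theorem 2 places no restriction on how the two trees are chosen, so one may try to correlate them to avoid common cuts. It would also be interesting to derandomize the algorithm. The subgraphs we construct need not be Eulerian, and we obtain no new bound for the traveling salesman problem.
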